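# The Price of Subtraction in Generalized Low-Rank Matrix Bandit Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

In the generalized low-rank matrix bandit problem, the expected reward of a $d\times d$ arm depends on its inner product with an unknown matrix of rank $r$. Kang, Hsieh and Lee [15] proposed two frameworks for this problem. G-ESTT penalizes the directions that appear irrelevant after an exploration stage. The much faster G-ESTS deletes them, but its regret bound is larger by a factor $(dr)^{1/4}$. We prove that this loss is real. Consider any learner that discards $q$ linear directions of the arms, where the directions may be chosen anew in every round. For changing arm sets, $r\ge2$, long horizons and $q\gtrsim d^{3/2}/\sqrt r+dr$, the minimax regret of such learners is $\tilde\Theta\big(\sqrt{MrqT/(D\sqrt d)}\big)$. Here $M$ bounds the second moment of the sampling score and $D$ is a lower bound on the $r$-th singular value. In the standard scaling this rate is $(dr)^{3/4}\sqrt{qT}$, so the exponent $7/4$ of $d$ in the guarantee for G-ESTS is exact. For G-ESTS itself, the lower bound also holds on a fixed arm set with a fixed, worst-case tie-breaking order, whichever algorithm is used in its second stage. Finally, for linear rewards, reading one random discarded entry of each pulled arm removes the entire factor $(dr)^{1/4}$.

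## 1 Introduction

Contextual bandits with high dimensional features are expensive to run. A common remedy is to learn a low dimensional representation from exploratory data and then make decisions in that representation. Low-rank matrix bandits are a natural test of this remedy, because the $d^2$ features of an arm interact with only $O(dr)$ unknown parameters.

In this work we study the generalized low-rank matrix bandit of [20]. At round $t$ the learner pulls a matrix $X_t$ from an arm set $\mathcal X_t\subset\mathbb R^{d\times d}$ and observes $y_t=\mu(\langle X_t,\Theta^*\rangle)+\eta_t$, where $\Theta^*$ has rank $r$.

Our starting point is the pair of two-stage frameworks in [15], which build on ESTR [14]. Both estimate the singular subspaces of $\Theta^*$ by Stein's method, and thereby identify a block of $(d-r)^2$ coordinates on which $\Theta^*$ is small. G-ESTT regularizes this block and has the regret bound $\tilde O(\sqrt{MdrT}/D)$. G-ESTS subtracts the block and passes the other $2dr-r^2$ coordinates to a misspecified bandit algorithm. It runs more than ten times faster in the experiments of [15], but its bound is $\tilde O(\sqrt{M(dr)^{3/2}T}/D)$. Both bounds are stated for fixed and for changing arm sets. When $M\asymp d^2$, their dimension factors are $d^{3/2}$ and $d^{7/4}$.

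One might hope to close this gap with a better second stage, by keeping more coordinates, or by updating the subspaces online, which [15] suggests as future work. We determine how far these changes can go. Our contributions are as follows. **1)** We prove a lower bound for every learner that discards $q$ directions, allowing adaptive exploration and a new choice of directions in each round. In particular, discarding any constant fraction of the directions already costs $d^{7/4}\sqrt T$, up to logarithms. **2)** We construct a fixed, ordered arm set on which G-ESTS has this regret with every second-stage algorithm. **3)** We give a framework that matches the lower bound in $d,r,q,M,D$ and $T$. Its analysis also improves the guarantee for G-ESTS by a factor $r^{1/4}/\sqrt D\ge\sqrt r$, after which only logarithmic improvements remain. **4)** For linear rewards, we show that one random entry of the discarded block per round restores the dimension factor $d^{3/2}$.

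**Notations:** We write $\|\cdot\|_F$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_{\rm nuc}$ for the Frobenius, operator and nuclear norms, and $\langle X,Y\rangle=\operatorname{tr}(X^\top Y)$. Matrices are identified with vectors when convenient, and $\|x\|_V=\sqrt{x^\top Vx}$. The orthogonal projection onto a subspace $W$ is $P_W$. The notation $\tilde O$ hides logarithmic factors and the constants of the link and the noise.

## 2 Related Work

For learners that see the whole arm, [20] gives an $\tilde O(\sqrt{d^3rT})$ upper bound and an $\Omega(dr\sqrt T)$ lower bound, and [10] improves the dimension dependence on the unit ball. Further lower bounds concern the $T^{2/3}$ regime [11] and menus of i.i.d. arms [19]. None of them separates subtraction from regularization. The reduction to a misspecified bandit also underlies the upper bounds of [12] for entrywise observations. Bandits with unobserved features are studied in [5, 16], where the learner does not choose what is hidden.

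The closest lower bounds are those of [7, 17]. They use nearly orthogonal arms to show that a misspecification of size $\zeta$ in dimension $k$ can cost about $\zeta\sqrt k$ per round, and we borrow this device. In those works the features and $\zeta$ are given, and the error may be an arbitrary function of the arm. Here the model is exactly low-rank, the learner chooses the features, and it can reduce $\zeta$ by exploring. Our main task is to determine how small $\zeta$ can be made. We also use informative but costly arms, as in [9, 11].

## 3 Preliminaries

The arm sets $\mathcal X_t$ are compact. Given the past, the law of $y_t$ depends only on $X_t$, and $\eta_t$ is centered and $\sigma_0$-sub-Gaussian. The regret is

$$Regret_T=\sum_{t=1}^T\Big[\max_{X\in\mathcal X_t}\mu(\langle X,\Theta^*\rangle)-\mu(\langle X_t,\Theta^*\rangle)\Big].$$

The *Gaussian model* is the generalized linear model with $\mu(x)=x$ and $\eta_t\sim N(0,1)$. For $\widehat U,\widehat V\in\mathbb R^{d\times r}$ with orthonormal columns, the block subtracted by G-ESTS is

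$$\mathcal N=\mathcal N(\widehat U,\widehat V)=\{X:\widehat U^\top X=0,\ X\widehat V=0\}.$$

Its dimension is $(d-r)^2$, and its codimension is $k=2dr-r^2$.

**Definition 3.1.** For a continuously differentiable density $p$ on $\mathbb R$, the *score* is $S=-p'/p$, applied to matrices entrywise. The *exploration set* is $\mathcal E=\operatorname{supp}(p)^{d\times d}$.

**Definition 3.2** ($q$-subtracting learner). In round $t$ the learner chooses a subspace $W_t\subset\mathbb R^{d\times d}$ of dimension at least $q$. The environment, knowing $\Theta^*$, the past and $W_t$, chooses $\mathcal X_t$. The learner receives a labelled list of the projections $P_{W_t^\perp}X$, $X\in\mathcal X_t$. It pulls a listed arm or any matrix of its choice in $\mathcal E$, and observes the reward.

**Definition 3.3** (Truncating learner). The arm set $\mathcal X$ is fixed and known, and carries a fixed total order that is not shown to the learner. In each round the learner either pulls a matrix in $\mathcal E$, or chooses $\widehat U,\widehat V$ and a point $x\in P_{\mathcal N^\perp}\mathcal X$. In the second case, the first arm with projection $x$ is pulled. The learner observes only the reward.

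Learners may be randomized and have unlimited computation. G-ESTS, with any exploration length and any second-stage algorithm, is $(d-r)^2$-subtracting. Its subspace is a function of past pulls and rewards, so for G-ESTS the environment of Definition 3.2 is an ordinary adaptive one, as in [13]. On a fixed arm set its second stage receives only the set $P_{\mathcal N^\perp}\mathcal X$, and the order in Definition 3.3 specifies how a chosen point is turned back into an arm.

We use the assumptions of [15], with unit norm bounds and i.i.d. sampling entries.

**Assumption 3.4.** A known density $p$ satisfies $\mathbb E_pS^2\le M$, and $\mathcal E\subseteq\mathcal X_t$ for all $t$.

**Assumption 3.5.** All arms and $\Theta^*$ have Frobenius norm at most $1$. The matrix $\Theta^*$ has rank $r$, and its $r$-th singular value is at least a known $D>0$.

**Assumption 3.6.** The known link $\mu$ is continuously differentiable, with $0<c_\mu\le\mu'\le k_\mu$ on $[-1,1]$.

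These assumptions force $D\le1/\sqrt r$. They also force $\operatorname{supp}(p)\subseteq[-1/d,1/d]$, so $M\ge\pi^2d^2$ by Wirtinger's inequality applied to $\sqrt p$. We call $M\asymp d^2$, $D\asymp1/\sqrt r$ the *standard scaling*.

## 4 Main Results

Define

$$H_q=\frac{Mrq}{D\sqrt d},\qquad H_*=\frac{Md\sqrt r}{D},\qquad Q=\frac{Mdr}{D},\qquad \iota=\log\frac{Md}{D}.$$

Our lower bounds hold in the following range, where $C_0$ is a sufficiently large absolute constant:

$$r\ge2,\quad D\le\frac1{2\sqrt r},\quad M\ge\pi^2d^2,\quad C_0d(r+\iota^3)\le q\le(d-r)^2,\quad T\ge C_0Q^4.\tag{1}$$

### 4.1 Changing Arm Sets

**Theorem 4.1** (Lower bound for subtraction). *There is an absolute constant $c>0$ such that, under (1), every $q$-subtracting learner has an instance of the Gaussian model satisfying Assumptions 3.4–3.6 on which*

$$\mathbb E\,Regret_T\ge c\,\iota^{-3/4}\sqrt{H_qT}.$$

*Each arm set consists of $\mathcal E$ and at most $H_q$ other arms, and it changes only when $W_t$ changes.*

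Against G-ESTS, the arm set therefore changes just once.

The proof is in Appendices A and B, and its idea is as follows. After $n$ exploration pulls, the singular subspaces are still uncertain. The product of the left and right errors is spread over about $d^2$ directions. Lemma B.1 shows that every $q$-dimensional subspace the learner can find retains a component of $\Theta^*$ of norm about

$$\zeta\approx\frac{Mq\sqrt r}{nDd}.$$

Moving the arms inside that subspace is invisible to the learner, and it can conceal an arm whose advantage is about $\zeta\sqrt{dr}$. The learner pays either $n$ or $\zeta\sqrt{dr}\,T$, and these balance at $\sqrt{H_qT}$.

### 4.2 Fixed Arm Sets

When the discarded subspace has the form used by G-ESTS, the arm set can be chosen in advance.

**Theorem 4.2** (Lower bound for G-ESTS). *Assume (1) with $q=(d-r)^2$. There is a fixed arm set with the following property. For every truncating learner there are a parameter $\Theta^*$ and a fixed order of the arms such that Assumptions 3.4–3.6 hold and, in the Gaussian model,*

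$$\mathbb E\,Regret_T\ge c\,\iota^{-3/4}\sqrt{Mrd^{3/2}T/D}.$$

The proof is in Appendix C. The order depends on $\Theta^*$. The theorem does not cover a learner that inspects the discarded block in order to break ties.

### 4.3 A Matching Framework

Deleting $q$ random coordinates of $\mathcal N$ would give a misspecification proportional to $\sqrt q$. To reach the smaller scale $q/d$ of the lower bound, Algorithm 1 adds an exploration phase whose arms have repeated rows. This concentrates information on about $q/d$ row directions, and the deleted subspace is chosen within them. Stage 2 combines the weighted regularizer of [14, 15], the estimating equations of [8], and a confidence radius enlarged for misspecification as in [17]. The truncated mean and the bounds $S_\perp,\zeta$ are specified in Appendix D.

> **Algorithm 1: Generalized Explore Subspace Then Partially Subtract**
>
> **Stage 1: Subspace Estimation**
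>
> 1. Pull $T_1$ matrices $X$ with i.i.d. entries from $p$. Let $\widehat\Theta$ be the truncated mean of $yS(X)$. Let $\widehat U,\widehat V$ hold its top $r$ singular vectors, with orthogonal complements $\widehat U_\perp,\widehat V_\perp$.
> 2. Set $\ell=r+\lceil q/(d-r)\rceil$. Partition the rows into $\ell$ groups of size at least $\lfloor d/\ell\rfloor$, with membership matrix $G\in\{0,1\}^{d\times\ell}$.
> 3. Pull $T_1$ matrices $GZ$, where $Z\in\mathbb R^{\ell\times d}$ has i.i.d. entries from $p$. Let $\widehat Y$ be the truncated mean of $yS(Z)\widehat V$.
> 4. Let $U_1$ be an orthonormal basis of $G(\ker\widehat Y^\top)$, and let $W$ consist of all matrices $U_1Y\widehat V_\perp^\top$.
>
> **Stage 2: Misspecified Bandit**
>
> 5. Set $\Lambda=P_{\mathcal N^\perp}+(T/k)P_{\mathcal N}$, $\Gamma=k\log(1+T)+k$ and $\beta=\sigma_0\sqrt{\Gamma+2\log T}+k_\mu\zeta\sqrt T$.
> 6. In round $t$, with $x_l=P_{W^\perp}X_l$ and sums over earlier rounds of Stage 2, set $V_t=\Lambda+\sum_lx_lx_l^\top$ and
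> $$\mathcal C_t=\Big\{\theta:\|\theta\|_F\le1,\ \|P_{\mathcal N}\theta\|_F\le S_\perp,\ \Big\|\sum_l\big(y_l-\mu(\langle x_l,\theta\rangle)\big)x_l\Big\|_{V_t^{-1}}\le\beta\Big\}.$$
> 7. Pull an arm maximizing $\max_{\theta\in\mathcal C_t}\langle P_{W^\perp}X,\theta\rangle$, or any arm if $\mathcal C_t$ is empty.

**Theorem 4.3** (Regret of partial subtraction). *Suppose Assumptions 3.4–3.6 hold, $dr\le q\le(d-r)^2$ and $T\ge Q^4$. With $T_1=\lceil\sqrt{(H_*+H_q)T}\rceil$, Algorithm 1 is $q$-subtracting and*

$$\mathbb E\,Regret_T=\tilde O\big(\sqrt{(H_*+H_q)T}\big).$$

*For $q=(d-r)^2$ one may omit steps 2–4 and take $W=\mathcal N$, $\zeta=S_\perp$. This gives an instance of G-ESTS with expected regret $\tilde O(\sqrt{Mrd^{3/2}T/D})$, also in the setting of Definition 3.3.*

**Remark.** We have $H_q\ge H_*$ exactly when $q\ge d^{3/2}/\sqrt r$. For such $q$ in the range (1), Theorems 4.1 and 4.3 determine the minimax regret of $q$-subtracting learners in the Gaussian model up to logarithms. In the standard scaling it is

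$$\tilde\Theta\big((dr)^{3/4}\sqrt{qT}\big).$$

Thus, when $r\ll d^{1/3}$, the rate $\sqrt{d^3rT}$ survives the deletion of about $d^{3/2}/\sqrt r$ of the $d^2$ directions, and no more.

### 4.4 Subtraction with One Probe

Now allow the learner to read one entry of the discarded block of the arm it has just pulled. It still selects arms from their $k$ retained coordinates alone. The entry is drawn after the arm has been fixed, so this learner falls outside Definition 3.2. We rescale the entry to an unbiased estimate, as in learning with partially observed attributes [4], and use it only to compute an exploration bonus.

> **Algorithm 2: Subtraction with One Probe**
>
> 1. Run step 1 of Algorithm 1. In orthonormal coordinates for $\mathcal N^\perp$ and $\mathcal N$, write each arm as $(x,z)\in\mathbb R^k\times\mathbb R^b$, where $b=(d-r)^2$.
> 2. Set $\beta'=1+(\sigma_0+bS_\perp)\sqrt{k\log(1+T)+2\log T}$.
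> 3. In round $t$, with sums over the rounds since step 1, set
> $$V_t=I+\sum_lx_lx_l^\top,\qquad\hat\theta_t=V_t^{-1}\sum_ly_lx_l,\qquad R_t=\sum_lw_lx_l^\top.$$
> 4. Pull an arm $(x_t,z_t)$ maximizing $\langle x,\hat\theta_t\rangle+\beta'\|x\|_{V_t^{-1}}+S_\perp\|R_tV_t^{-1}x\|_2$.
> 5. Draw $j$ uniformly from $[b]$, read $z_{t,j}$, and set $w_t=b\,z_{t,j}e_j$.

**Theorem 4.4** (Regret with one probe). *Suppose Assumptions 3.4 and 3.5 hold, $\mu(x)=x$, $r<d$ and $T\ge Q^4$. With $T_1=\lceil\sqrt{H_*T}\rceil$, Algorithm 2 satisfies*

$$\mathbb E\,Regret_T=\tilde O\big(\sqrt{H_*T}\big)$$

*for all adaptively chosen arm sets and all tie-breaking rules.*

This is $\tilde O(\sqrt{d^3rT})$ in the standard scaling. Up to logarithms, it is smaller than the lower bound of Theorem 4.2 by the factor $(dr)^{1/4}$. The proof is in Appendix E.

## 5 Conclusion

We determined the cost of discarding linear directions in low-rank matrix bandits. The dependence of the G-ESTS guarantee on $r$ and $D$ can be improved, but its dependence on $d$, $M$ and $T$ cannot. With changing arm sets this remains true for every linear compression that discards a constant fraction of the directions, even one updated online. For linear rewards, one random probe per round avoids the loss.

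Several questions remain. Our lower bounds concern learners that discard features, and do not determine the unrestricted minimax regret. They also leave out rank one, short horizons, and fixed arm sets without ties. Finally, it would be useful to extend Theorem 4.4 to nonlinear links.

# Appendix

## A The Hard Instances

In Appendices A–C, the letters $c,C$ denote absolute constants. We first fix a small absolute constant $c_1$, and then take $C_0$ large. Condition (1) implies $d\ge C_0(r+\iota^3)$.

### A.1 Construction

Let $m=d-r$, $s=\lfloor r/2\rfloor$ and $s_0=r-s$. Then $m\ge d/2$ and $r/3\le s\le r/2\le s_0$.

Take $a=\pi/\sqrt M\le1/d$ and $p(x)=a^{-1}\cos^2(\pi x/(2a))$ on $[-a,a]$. Then $\mathbb E_pS^2=\pi^2/a^2=M$, and $\mathcal E=[-a,a]^{d\times d}$ lies in the unit ball. Set $\epsilon=10^{-5}$ and

$$K=\Big\lfloor\frac{c_1H_q}{\iota^{3/2}}\Big\rfloor,\quad \Delta=\frac1{10}\sqrt{\frac KT},\quad n=\lceil\sqrt{KT}\rceil,\quad \tau^2=\frac{\epsilon}{2na^2},\quad \gamma=\sqrt{\frac{6\log K}{ms_0}}.$$

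We have $d^3\le Q\le e^{4\iota/3}$ and $C_0\iota^3\le H_q\le Q\sqrt d$. Hence $100\le K\le Q^{7/6}\le e^{2\iota}$. Using $n\Delta\le K/5$ and $\gamma^2\le48\iota/(dr)$, we obtain

$$\gamma\Delta\le Cc_1\,\frac{\tau^2}{D}\cdot\frac{q\sqrt r}{d\,\iota}.\tag{2}$$

Fix $N_1,\dots,N_K\in\mathbb R^{m\times s_0}$ of unit Frobenius norm with $|\langle N_i,N_j\rangle|\le\gamma$ for $i\ne j$. Such matrices exist: for normalized random sign matrices, each pair fails with probability at most $2K^{-3}$ by Hoeffding's inequality.

Split the rows and the columns into blocks of sizes $s_0,s,m$, and write $X^{uv}$ for block $(u,v)$ of $X$. Let $h=1/(2\sqrt{s_0})$. For $i,j\in[K]$, $A\in\mathbb R^{m\times s}$ and $B\in\mathbb R^{s\times m}$, define

$$\Theta=\begin{pmatrix}hI&0&0\\0&DI&\tau B\\4\Delta N_i&\tau A&\tau^2AB/D\end{pmatrix},\qquad \bar X_j=\begin{pmatrix}hI&0&0\\0&0&0\\N_j/4&0&0\end{pmatrix}.$$

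The third block column of $\Theta$ is the second multiplied by $\tau B/D$. Its leading $r\times r$ submatrix is diagonal with entries at least $D$. Thus $\Theta$ has rank $r$ and its $r$-th singular value is at least $D$. Also,

$$\|\bar X_j\|_F\le\tfrac34,\qquad\langle\bar X_j,\Theta\rangle=\tfrac14+\Delta\langle N_j,N_i\rangle.\tag{3}$$

Under the prior, $i$ is uniform and $A,B$ are standard Gaussian matrices, all independent. Put $\xi=4\Delta+\tau^2\|AB\|_F/D$. Since $\tau^2dr/D\le Q/\sqrt{KT}$ and $\|AB\|_F\le\|A\|_F\|B\|_F$,

$$(\mathbb E\xi^4)^{1/2}\le C\,\frac{K+Q^2/K}{T}.$$

Together with $K^{3/2}\le Q^2$, this gives

$$n\,\mathbb E\xi^2\le\frac{CQ^2}{\sqrt T}\le\frac1{100},\qquad T(\mathbb E\xi^4)^{1/2}\le Ce^{3\iota}.\tag{4}$$

Let $\Theta_0=\operatorname{diag}(hI,DI,0)$ and $\mathcal G=\{\|A\|_F^2\le40ms,\ \|B\|_F^2\le40ms\}$. By Markov's inequality, $\mathcal G$ has probability at least $0.95$. The numbers $\Delta$, $\tau^2dr$ and $\tau^2dr/D$ are at most $C_0^{-1/2}$, so $\|\Theta-\Theta_0\|_F\le1/16$ on $\mathcal G$. As $\|\Theta_0\|_F^2\le3/8$, on $\mathcal G$ we have $\|\Theta\|_F\le1$ and

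$$\langle X,\Theta\rangle\le a\operatorname{tr}\Theta_0+\tfrac1{16}\le\frac{\sqrt r}{d}+\tfrac1{16}\le\tfrac18\qquad\text{for all }X\in\mathcal E.\tag{5}$$

### A.2 A Common Reduction

Both lower bounds will have the following structure. In each round the learner makes a *request*, determined by its random seed and past rewards. An *exploration request* pulls a specified matrix in $\mathcal E$. Every other request has a *type* $j\in[K]$. Such a request and $(i,A,B)$ together determine the mean reward $f_t$ of the pulled arm, and whether the round is declared a *failure*. We require:

- **(a)** The arm set always contains $\bar X_i$.
- **(b)** A request of type $j$ always has $|f_t-1/4|\le\xi$. Without failure, $f_t=1/4$ if $j\ne i$, and $|f_t-1/4|\le\Delta$ if $j=i$.

Let $\mathbb P$ be the joint law of the prior and the interaction. Define a reference law $\mathbb P_0$ with the same prior and learner, but different rewards. A request of any type returns $N(1/4,1)$. An exploration request $X$ returns $y'+y''$, where, independently,

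$$y'\sim N\big(\langle X,\Theta_0\rangle+\tau\langle X^{32},A\rangle,\tfrac12\big),\qquad y''\sim N\big(\tau\langle X^{23},B\rangle,\tfrac12\big).$$

Let $\mathcal H_t$ be generated by $i$, the seed, and all rewards and pairs $(y',y'')$ before round $t$. The request in round $t$ is $\mathcal H_t$-measurable. The likelihood under $\mathbb P_0$ factors into a Gaussian linear likelihood for $A$ and one for $B$. Therefore, given $\mathcal H_t$, the matrices $A,B$ are independent and Gaussian. The precision of $A$ is

$$J_A=I+2\tau^2\sum\operatorname{vec}(X^{32})\operatorname{vec}(X^{32})^\top,$$

summed over past exploration requests, and $J_B$ is analogous. If there are at most $n$ such requests, then

$$J_A,J_B\succeq I,\qquad\operatorname{tr}J_A,\ \operatorname{tr}J_B\le ms(1+2\tau^2na^2)=(1+\epsilon)ms.\tag{6}$$

**Lemma A.1.** *Assume (a) and (b). Suppose that, for every learner making at most $n$ exploration requests, each round is a failure with $\mathbb P_0$-probability at most $e^{-10\iota}$. Then every learner has expected regret at least $\sqrt{KT}/25$ for some $(i,A,B)$ in $\mathcal G$.*

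*Proof.* Given a learner, define a stopped version that follows it until it is about to make its $(n+1)$-st exploration request, and then repeats a fixed request of type $1$. We first study the stopped learner.

In an exploration round, the reward means under $\mathbb P$ and $\mathbb P_0$ differ only through blocks $(3,1)$ and $(3,3)$ of $\Theta$, hence by at most $\xi$. Under $\mathbb P_0$ the requests are independent of $i$, so each has type $i$ with probability at most $1/K$. Apply the chain rule for relative entropy to the law of $(i,A,B)$, the seed and the rewards. By (b), Cauchy–Schwarz and (4),

$$\mathrm{KL}(\mathbb P_0\|\mathbb P)\le\frac12\Big(n\,\mathbb E\xi^2+\frac{T\Delta^2}{K}+Te^{-5\iota}(\mathbb E\xi^4)^{1/2}\Big)\le\frac3{200}.$$

By Pinsker's inequality, the total variation distance is at most $0.1$.

Call a round *exceptional* if it has type $i$ or is a failure. Under $\mathbb P_0$, the expected number of exceptional rounds is at most $T/50$, so there are more than $T/2$ with probability at most $0.04$. Consequently, with $\mathbb P$-probability at least $0.8$, the event $\mathcal G$ holds and at most $T/2$ rounds are exceptional.

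Run the original and the stopped learner with the same randomness, and consider this event. If the original makes more than $n$ exploration requests, its regret is at least $n/8$ by (a), (3) and (5). Otherwise the two learners coincide, and every nonexceptional round costs at least $\Delta$. In both cases the regret is at least $\min\{n/8,\Delta T/2\}=\sqrt{KT}/20$. Thus $\mathbb E[Regret_T\mathbf 1_{\mathcal G}]\ge\sqrt{KT}/25$, which proves the lemma. ∎

## B Proof of Theorem 4.1

### B.1 Useful Lemmas

We use three standard facts.

**(F1)** [2] If $g$ is a centered Gaussian vector and $\mathcal K$ is a symmetric convex set, then $\Pr(g+z\in\mathcal K)\le\Pr(g\in\mathcal K)$ for every $z$.

**(F2)** [18, Lemma 1] If $g$ is standard Gaussian and $\Sigma\succeq0$ is nonzero, then

$$\Pr\big(g^\top\Sigma g\le\tfrac12\operatorname{tr}\Sigma\big)\le\exp\big(-\operatorname{tr}\Sigma/(16\|\Sigma\|_{\rm op})\big).$$

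**(F3)** (See [6].) A 1-Lipschitz function of a standard Gaussian vector has variance at most $1$, and each one-sided deviation of size $u$ from its mean has probability at most $e^{-u^2/2}$. For $s\le m$, the singular values of a standard Gaussian $m\times s$ matrix lie between $\sqrt m-\sqrt s-u$ and $\sqrt m+\sqrt s+u$, with each side failing with probability at most $e^{-u^2/2}$.

The next lemma is the main step. It assumes only a bound on the total information, so the learner may concentrate its exploration in any way.

**Lemma B.1** (Mass left in a discarded subspace). *Let $s\le m$. Let $A\in\mathbb R^{m\times s}$ and $B\in\mathbb R^{s\times m}$ be independent Gaussian matrices with arbitrary means, whose precisions $J_A,J_B\succeq I$ have traces at most $2ms$. Let $W\subset\mathbb R^{m\times m}$ have dimension $w\ge1$, and put $L=\lceil\log_2(4ms)\rceil$. Then*

$$\Pr\Big(\|P_W(AB)\|_F\le\frac{w\sqrt s}{46\,mL}\Big)\le2\exp\Big(-\frac{ws}{1152\,mL^2}\Big)+e^{-m/2}.$$

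*Proof.* For covariance operators $F,F'$, define $\Psi(F,F')=\mathbb E\|P_W(YY')\|_F^2$, where $Y\in\mathbb R^{m\times s}$ and $Y'\in\mathbb R^{s\times m}$ are independent centered Gaussians with these covariances. The function $\Psi$ is bilinear and nonnegative on positive semidefinite operators, hence monotone in each argument.

*Step 1: remove the well-explored inner directions.* Take $Y\sim N(0,J_A)$ and $Y'\sim N(0,J_B)$. The $s\times s$ matrix $R=\mathbb EY^\top Y$ has trace at most $2ms$. Let $\Pi$ project onto its eigenspaces with eigenvalue at most $4m$. Then $\operatorname{rank}\Pi\ge s/2$.

Let $\mathcal P$ be the projection $Y\mapsto Y\Pi$, and put $J=\mathcal PJ_A\mathcal P$. We have

$$\Psi(J,J_B)\le\mathbb E\|Y\Pi Y'\|_F^2=\operatorname{tr}\big(\Pi R\Pi\,\mathbb EY'Y'^\top\big)\le8m^2s.\tag{7}$$

For independent standard Gaussian matrices $G_0,G_0'$, the entries of $G_0\Pi G_0'$ are uncorrelated with variance $\operatorname{rank}\Pi$. Hence

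$$\Psi(\mathcal P,I)=w\operatorname{rank}\Pi\ge ws/2.\tag{8}$$

*Step 2: choose two scales.* For $0\le u,v<L$, let $P_u$ be the spectral projection of $J$ for $[2^u,2^{u+1})$, and let $P_v'$ be that of $J_B$ for $[2^v,2^{v+1})$. Then $\sum_uP_u=\mathcal P$ and $\sum_vP_v'=I$. By (7) and (8),

$$\sum_{u,v}2^{u+v}\Psi(P_u,P_v')\le8m^2s,\qquad\sum_{u,v}\Psi(P_u,P_v')\ge ws/2.$$

Pairs with $2^{u+v}>32m^2/w$ contribute at most $ws/4$ to the second sum. Therefore some pair satisfies

$$2^{u+v}\le\frac{32m^2}{w},\qquad\psi:=\Psi(P_u,P_v')\ge\frac{ws}{4L^2}.\tag{9}$$

Since $P_uJ_AP_u\preceq2^{u+1}P_u$, we have $\|J_A^{1/2}P_u\|_{\rm op}^2\le2^{u+1}$. This is equivalent to $J_A^{-1}\succeq2^{-u-1}P_u$. Thus $A$ is distributed as $2^{-(u+1)/2}G$ plus an independent matrix, where $G\sim N(0,P_u)$. Likewise $B$ is distributed as $2^{-(v+1)/2}G'$ plus an independent matrix, where $G'\sim N(0,P_v')$.

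The function $\|P_W(AB)\|_F$ is a seminorm in each factor. Applying (F1) conditionally, once to each factor, gives for every $x\ge0$

$$\Pr(\|P_W(AB)\|_F\le x)\le\Pr\big(\|P_W(GG')\|_F^2\le2^{u+v+2}x^2\big).\tag{10}$$

*Step 3: bound the lower tail.* Let $f(Y')=\mathbb E_G\|P_W(GY')\|_F^2$. This is a nonnegative quadratic form with $f(Y')\le m\|Y'\|_F^2$ and $\mathbb Ef(G')=\psi$. By (F2), $f(G')\ge\psi/2$ except with probability $e^{-\psi/(16m)}$. By (F1) and (F3), $\|G'\|_{\rm op}\le3\sqrt m$ except with probability $e^{-m/2}$.

Fix a $G'$ with both properties. Then $\|P_W(GG')\|_F^2$ is a quadratic form in a standard Gaussian vector, with trace at least $\psi/2$ and operator norm at most $9m$. By (F2), it exceeds $\psi/4$ except with probability $e^{-\psi/(288m)}$.

For $x=w\sqrt s/(46mL)$, (9) gives $2^{u+v+2}x^2\le ws/(16L^2)\le\psi/4$. The lemma follows from (10). ∎

### B.2 Proof of Theorem 4.1

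Given $W_t$, put $\Theta_t=P_{W_t}\Theta$. If $\|\Theta_t\|_F<4\gamma\Delta$, declare a failure and set $X_{t,j}=\bar X_j$ for all $j$. Otherwise set $X_{t,i}=\bar X_i$ and

$$X_{t,j}=\bar X_j-\Delta\langle N_j,N_i\rangle\frac{\Theta_t}{\|\Theta_t\|_F^2}\qquad(j\ne i).$$

The arm set is $\mathcal E\cup\{X_{t,1},\dots,X_{t,K}\}$. The arm $X_{t,j}$ has label $j$, and each arm in $\mathcal E$ is labelled by itself. Every correction has norm at most $1/4$, so all arms lie in the unit ball.

The corrections belong to $W_t$. The list shown to the learner is therefore a function of $W_t$ alone, and the learner's requests depend only on its seed and rewards. Pulling label $j$ is a request of type $j$. Conditions (a) and (b) follow from (3).

It remains to bound the failure probability under $\mathbb P_0$. Let $W'$ consist of the matrices in $W_t$ that are supported on block $(3,3)$. Then $\dim W'\ge q-2dr\ge q/2$, and

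$$\|\Theta_t\|_F\ge\|P_{W'}\Theta\|_F=\frac{\tau^2}{D}\|P_{W'}(AB)\|_F.$$

By (6), Lemma B.1 applies conditionally on $\mathcal H_t$, with $L\le C\iota$. It gives

$$\|\Theta_t\|_F\ge c\,\frac{\tau^2}{D}\cdot\frac{q\sqrt r}{d\,\iota}$$

except with probability $2e^{-cq/(d\iota^2)}+e^{-m/2}$. By (2), this lower bound is at least $4\gamma\Delta$ when $c_1$ is small. By (1), the probability is at most $e^{-10\iota}$ when $C_0$ is large. Lemma A.1 now gives expected regret at least $\sqrt{KT}/25\ge c\,\iota^{-3/4}\sqrt{H_qT}$. ∎

## C Proof of Theorem 4.2

Let $\rho=1/(8\sqrt r)$, and let $\mathcal Z$ be the set of $m\times m$ matrices with rank at most $3r$ and operator norm at most $\rho$. We regard them as supported on block $(3,3)$. Define

$$\mathcal X=\mathcal E\cup\mathcal X',\qquad\mathcal X'=\{\bar X_j+Z:j\in[K],\ Z\in\mathcal Z\}.$$

This compact set lies in the unit ball, because $\|Z\|_F\le1/4$. Its two parts are disjoint, because $h>a$.

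Place $\mathcal X'$ first in the order, sorted by increasing $|\langle X,\Theta\rangle-1/4|$ and then lexicographically. Place $\mathcal E$ after it, in lexicographic order. By compactness, every nonempty set of arms with a common projection has a first element.

Suppose the learner submits a point $x$. If no arm of $\mathcal X'$ projects to $x$, then the pulled arm is a known element of $\mathcal E$, and we count this as an exploration request. Otherwise, let $(j,Z)$ be the lexicographically first pair such that $\bar X_j+Z$ projects to $x$, and give the request type $j$. This pair does not depend on $(i,A,B)$. Condition (a) holds. The order ensures that $|f_t-1/4|\le|\langle\bar X_j+Z,\Theta\rangle-1/4|\le\xi$.

*Step 1: arms with the same projection.* Let $F,F'\subset\mathbb R^m$ be the column spaces of the last $m$ rows of $\widehat U$ and $\widehat V$. Put

$$E=F+ZF',\qquad E'=F'+Z^\top F,\qquad Z_0=P_EZP_{E'}.$$

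Both $E$ and $E'$ have dimension at most $2r$. The matrix $Z_0$ agrees with $Z$ on $F'$, and $Z_0^\top$ agrees with $Z^\top$ on $F$.

Take any $Z_1=P_{E^\perp}Z_1P_{E'^\perp}$ with rank at most $r$ and operator norm at most $\rho$. The matrices $Z_0$ and $Z_1$ have orthogonal row spaces and orthogonal column spaces, so $Z_0+Z_1\in\mathcal Z$. Moreover, $Z_0+Z_1-Z\in\mathcal N$. Hence $\bar X_j+Z_0+Z_1$ is an arm that projects to $x$.

*Step 2: one of these arms cancels the signal.* Declare a failure unless the singular values of $A$ and $B$ lie in $[\sqrt m/2,3\sqrt m/2]$ and

$$\|P_EA\|_F\le\sqrt{ms}/30,\qquad\|BP_{E'}\|_F\le\sqrt{ms}/30.\tag{11}$$

Without failure, $|\langle Z_0,AB\rangle|\le\rho\|P_EA\|_F\|BP_{E'}\|_F\le\rho ms/900$. Also,

$$\|P_{E^\perp}ABP_{E'^\perp}\|_{\rm nuc}\ge\|AB\|_{\rm nuc}-\|P_EA\|_F\|B\|_F-\|A\|_F\|BP_{E'}\|_F\ge\frac{ms}4-\frac{ms}{10}.$$

Let $U\Sigma V^\top$ be the compact singular value decomposition of the matrix on the left, which has rank at most $s$. As $Z_1$ ranges over $\lambda UV^\top$ with $|\lambda|\le\rho$, the value $\langle Z_0+Z_1,\Theta\rangle$ covers the interval with endpoints $\pm(\tau^2/D)\rho ms/8$.

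Since $\rho ms/8\ge d\sqrt r/384$, (2) shows that this interval contains $[-\gamma\Delta,\gamma\Delta]$ when $c_1$ is small. By (3), some arm projecting to $x$ has mean $1/4$ if $j\ne i$, and mean $1/4+\Delta$ if $j=i$. The choice of order now gives (b).

*Step 3: failures are rare.* Work under $\mathbb P_0$, with at most $n$ exploration requests. By (F3), the singular value conditions fail with probability at most $Ce^{-cm}$.

Let $\bar A=\mathbb E[A\mid\mathcal H_t]$. By (6), the conditional covariance of $A$ is at most $I$. Its trace is at least $(1-\epsilon)ms$, because $1/x\ge2-x$ for $x>0$. Apply (F3) to $\|A\|_F$, once conditionally on $\mathcal H_t$ and once under the prior. Except with probability $2e^{-\epsilon^2ms/2}$,

$$\sqrt{\|\bar A\|_F^2+(1-\epsilon)ms}-1-\epsilon\sqrt{ms}\le\|A\|_F\le(1+\epsilon)\sqrt{ms}.$$

For large $C_0$ we have $\epsilon\sqrt{ms}\ge1$, so this implies $\|\bar A\|_F^2\le8\epsilon ms\le ms/10^4$.

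The subspace $E$ is $\mathcal H_t$-measurable. Another conditional application of (F3) gives

$$\|P_E(A-\bar A)\|_F\le\sqrt{2rs}+\epsilon\sqrt{ms}\le\sqrt{ms}/100$$

except with probability $e^{-\epsilon^2ms/2}$. This proves the first inequality in (11), and the second is symmetric.

The failure probability is thus at most $Ce^{-cm}\le e^{-10\iota}$. Lemma A.1 with $q=(d-r)^2\ge d^2/4$ completes the proof. ∎

## D Proof of Theorem 4.3

From now on, $C$ may depend on $c_\mu,k_\mu,|\mu(0)|$ and $\sigma_0$. We may assume that $T$ exceeds any such constant, since the regret is always at most $2k_\mu T$.

### D.1 Useful Lemmas

**(F4)** [21, Corollary 3.1] Let $Y_1,\dots,Y_n\in\mathbb R^{d_1\times d_2}$ be i.i.d., with $\|\mathbb EYY^\top\|_{\rm op}\le v$ and $\|\mathbb EY^\top Y\|_{\rm op}\le v$. Put $\lambda=\log(2(d_1+d_2)/\delta)$ and $\nu=\sqrt{2\lambda/(nv)}$. The *truncated mean* is the average of the $Y_l$ after each singular value $x$ is replaced by $\nu^{-1}\log(1+\nu x+\nu^2x^2/2)$. With probability at least $1-\delta$, it is within $\sqrt{2v\lambda/n}$ of $\mathbb EY$ in operator norm.

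**(F5)** [1, Theorem 1 and Lemma 11] Let $\Lambda\succeq I$ be fixed, let $x_t$ be predictable with $\|x_t\|_2\le1$, and let $\eta_t$ be conditionally centered and $\sigma$-sub-Gaussian. Put $V_t=\Lambda+\sum_{l<t}x_lx_l^\top$ and $\Gamma_t=\log(\det V_t/\det\Lambda)$. Then $\sum_{l<t}\|x_l\|_{V_l^{-1}}^2\le2\Gamma_t$. With probability at least $1-\delta$, for all $t$,

$$\Big\|\sum_{l<t}\eta_lx_l\Big\|_{V_t^{-1}}\le\sigma\sqrt{\Gamma_t+2\log(1/\delta)}.$$

We use both facts with $\delta=1/T$. As in [11], we control the subspace error in operator norm.

**Lemma D.1** (Accuracy of Stage 1). *With probability at least $1-1/T$, step 1 of Algorithm 1 gives*

$$\|P_{\mathcal N}\Theta^*\|_F\le S_\perp:=\frac{CMd\sqrt r\log T}{T_1D}.$$

*Under the hypotheses of Theorem 4.3, steps 2–4 give $\dim W\ge q$. With probability at least $1-2/T$, both the bound above and*

$$\|P_W\Theta^*\|_F\le\zeta:=\frac{CMq\sqrt r\log T}{T_1Dd}$$

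*hold.*

*Proof.* Integration by parts gives $\mathbb E[yS(X)]=\mu^*\Theta^*$, where $\mu^*=\mathbb E\mu'(\langle X,\Theta^*\rangle)\ge c_\mu$. The entries of $S(X)$ are independent and centered with variance at most $M$, and $\mathbb E[y^2\mid X]\le C$. So (F4) applies with $v=CMd$, and

$$\|\widehat\Theta-\mu^*\Theta^*\|_{\rm op}\le\varepsilon:=C\sqrt{Md\log T/T_1}.$$

The estimator of [15] soft-thresholds the singular values of $\widehat\Theta$ at a level of order $\varepsilon$. It obeys the same bound and may be used instead.

By Weyl's inequality, the $(r+1)$-st singular value of $\widehat\Theta$ is at most $\varepsilon$. Hence $\|\widehat U_\perp^\top\Theta^*\|_{\rm op}$ and $\|\Theta^*\widehat V_\perp\|_{\rm op}$ are at most $2\varepsilon/c_\mu$. The pseudoinverse $\Theta^+$ of $\Theta^*$ satisfies $\|\Theta^+\|_F\le\sqrt r/D$, and

$$\widehat U_\perp^\top\Theta^*\widehat V_\perp=(\widehat U_\perp^\top\Theta^*)\,\Theta^+\,(\Theta^*\widehat V_\perp).$$

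This proves the first bound.

The condition $dr\le q\le(d-r)^2$ implies $r\le d/2$ and $\ell\le\min\{d,4q/d\}$. Since $G$ is injective, $\dim W\ge(\ell-r)(d-r)\ge q$.

Condition on step 1. As $\langle GZ,\Theta^*\rangle=\langle Z,G^\top\Theta^*\rangle$, the mean of $yS(Z)\widehat V$ is $\mu_GG^\top\Theta^*\widehat V$ for some $\mu_G\ge c_\mu$. Applying (F4) to these $\ell\times r$ matrices, with $v=CM\ell$, gives

$$\|\widehat Y-\mu_GG^\top\Theta^*\widehat V\|_F\le C\sqrt{Mr\ell\log T/T_1}.$$

Write $U_1=GF$, where $F^\top\widehat Y=0$. Since $G^\top G\succeq(d/(2\ell))I$, we have $\|F\|_{\rm op}\le\sqrt{2\ell/d}$. It follows that

$$\|U_1^\top\Theta^*\widehat V\|_F\le C\ell\sqrt{Mr\log T/(T_1d)}.\tag{12}$$

Let $\omega=2\varepsilon/(c_\mu D)$, so that $\|\Theta^+\Theta^*\widehat V_\perp\|_{\rm op}\le\omega$. The choice of $T_1$ gives $\omega^2\le CQ^{3/2}\log T/\sqrt T\le CT^{-1/8}\log T$, and hence $\omega\le1/2$. Now

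$$\|U_1^\top\Theta^*\widehat V_\perp\|_F\le\omega\|U_1^\top\Theta^*\|_F\le\omega\big(\|U_1^\top\Theta^*\widehat V\|_F+\|U_1^\top\Theta^*\widehat V_\perp\|_F\big).$$

The left side equals $\|P_W\Theta^*\|_F$, which is therefore at most $2\omega\|U_1^\top\Theta^*\widehat V\|_F$. Substituting (12) and $\ell\le4q/d$ proves the second bound. ∎

### D.2 Proof of Theorem 4.3

Condition on an outcome of Stage 1 that satisfies Lemma D.1. Fischer's inequality bounds $\det V_t$ by the product of the determinants of its blocks on $\mathcal N^\perp$ and $\mathcal N$. The first block contributes at most $k\log(1+T)$ to $\Gamma_t$. The second contributes at most $(k/T)\sum_l\|x_l\|_F^2\le k$. Thus $\Gamma_t\le\Gamma$.

Write $y_l-\mu(\langle x_l,\Theta^*\rangle)=\eta_l+e_l$, where $|e_l|\le k_\mu\zeta$. Since $V_t\succeq\sum_lx_lx_l^\top$,

$$\Big\|\sum_le_lx_l\Big\|_{V_t^{-1}}\le\Big(\sum_le_l^2\Big)^{1/2}\le k_\mu\zeta\sqrt T.$$

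By (F5), with probability at least $1-1/T$ we have $\Theta^*\in\mathcal C_t$ for all $t$.

On this event, take $\theta\in\mathcal C_t$ and put $v=\theta-\Theta^*$. Assumption 3.6 and the definition of $\mathcal C_t$ give

$$c_\mu\sum_l\langle x_l,v\rangle^2\le\Big\langle v,\sum_l\big(\mu(\langle x_l,\theta\rangle)-\mu(\langle x_l,\Theta^*\rangle)\big)x_l\Big\rangle\le2\beta\|v\|_{V_t}.$$

Also $\|v\|_\Lambda\le2+2S_\perp\sqrt{T/k}$ and $\|v\|_\Lambda\le\|v\|_{V_t}$. Hence

$$\|v\|_{V_t}\le\alpha:=2\beta/c_\mu+2+2S_\perp\sqrt{T/k}.$$

Projecting an arm onto $W^\perp$ changes its inner product with $\Theta^*$ by at most $\zeta$. By optimism, round $t$ therefore costs at most $k_\mu(2\zeta+\alpha\|x_t\|_{V_t^{-1}})$. By (F5) and Cauchy–Schwarz, $\sum_t\|x_t\|_{V_t^{-1}}\le\sqrt{2T\Gamma}$. Adding Stage 1 and the failure events gives

$$\mathbb E\,Regret_T=\tilde O\big(T_1+k\sqrt T+S_\perp T+\zeta\sqrt k\,T\big)=\tilde O\Big(T_1+k\sqrt T+\frac{(H_*+H_q)T}{T_1}\Big).$$

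Since $k^2\le4d^2r^2\le H_*$, the choice of $T_1$ proves the bound.

For $W=\mathcal N$, the same proof applies with $\zeta=S_\perp$. It uses only the projection of the pulled arm, so it holds for every tie-breaking rule. ∎

## E Proof of Theorem 4.4

Write $\Theta^*=(\theta_1,\theta_2)$ in the coordinates of Algorithm 2. Condition on an outcome of step 1 with $\|\theta_2\|_2\le S_\perp$, which has probability at least $1-1/T$ by Lemma D.1. Since $H_*\le Q$, $Q\ge d^3$ and $T\ge Q^4$, we have

$$S_\perp=\tilde O(\sqrt{H_*/T}),\qquad bS_\perp=\tilde O(1),\qquad bk\le T.$$

Given the past and the pulled arm, $\mathbb Ew_t=z_t$ and $\mathbb E\|w_t\|_2^2\le b$. Moreover,

$$y_t=\langle x_t,\theta_1\rangle+\langle w_t,\theta_2\rangle+\eta_t',\qquad\eta_t'=\eta_t+\langle z_t-w_t,\theta_2\rangle.$$

By Hoeffding's lemma, $\eta_t'$ is conditionally centered and $(\sigma_0+bS_\perp)$-sub-Gaussian. The estimation error is

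$$\hat\theta_t-\theta_1=V_t^{-1}\Big(\sum_l\eta_l'x_l-\theta_1\Big)+V_t^{-1}R_t^\top\theta_2.$$

By (F5), with probability at least $1-1/T$, for all $t$ and $x$,

$$|\langle x,\hat\theta_t-\theta_1\rangle|\le\beta'\|x\|_{V_t^{-1}}+S_\perp\|R_tV_t^{-1}x\|_2.$$

Put $h_t=\|x_t\|_{V_t^{-1}}^2\le1$ and $u_t=R_tV_t^{-1}x_t$. On this event, optimism shows that round $t$ costs at most

$$2S_\perp+2\beta'\sqrt{h_t}+2S_\perp\|u_t\|_2.\tag{13}$$

It remains to show that $\|u_t\|_2$ is $\tilde O(1)$ on average. We use the recursive least squares identity familiar from online regression [3]. For $\Phi_t=\operatorname{tr}(R_tV_t^{-1}R_t^\top)$, the Sherman–Morrison formula gives

$$\Phi_{t+1}-\Phi_t=\frac{-\|u_t\|_2^2+2\langle u_t,w_t\rangle+h_t\|w_t\|_2^2}{1+h_t}.$$

The potential starts at zero and stays nonnegative. Both $u_t$ and $h_t$ are determined before the probe in round $t$ is drawn. Summing, taking expectations and using $\|z_t\|_2\le1$, we obtain

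$$\mathbb E\sum_t\frac{\|u_t\|_2^2-2\|u_t\|_2}{1+h_t}\le b\,\mathbb E\sum_th_t\le2bk\log(1+T).$$

Each summand on the left is at least $\|u_t\|_2^2/4-2$. Therefore

$$\mathbb E\sum_t\|u_t\|_2^2\le8T+8bk\log(1+T)=\tilde O(T).$$

Summing (13) with Cauchy–Schwarz, and adding the exploration cost and the failure events, gives

$$\mathbb E\,Regret_T=\tilde O\big(T_1+k\sqrt T+S_\perp T\big)=\tilde O\big(\sqrt{H_*T}\big).\qquad∎$$
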